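# Negative Dependence and the Optimality of Random Orthogonal Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the diagonal entries of any randomly rotated symmetric matrix are negatively dependent. As a result, orthogonal random features are at least as accurate as iid features for the ReLU kernel and all other arc-cosine kernels, under every convex loss, for all inputs and in every dimension. A second correlation inequality gives the comparison in mean squared error for tanh, erf, logistic and softplus activations on normalized data. We then replace the iid baseline by arbitrary competitors. For the angular kernel, when the number of features is at most the dimension, orthogonal hyperplanes minimize the rotation-averaged mean squared error at every angle among all unbiased binary embeddings. In dimension at least three they are the only minimizers.

## 1 Introduction

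Random embeddings turn the evaluation of a kernel into an average over random directions. Making those directions orthogonal costs nothing in bias and usually improves accuracy. Choromanski, Rowland and Weller (2017) proved an improvement in mean squared error (MSE) for the dot product and the angular kernel. They asked whether the benefit extends to other pointwise nonlinear Gaussian (PNG) kernels, which are the kernels of wide one-layer neural networks. Their work also raises a second question: could some other design do better still?

We address both questions with inequalities that hold exactly in finite dimension. Our main results are as follows.

- In §3: *Negative dependence.* The values of any quadratic form on a random orthonormal basis are negatively dependent.
- In §4: *PNG kernels.* For every monotone homogeneous activation, orthogonal features are at least as accurate as iid features under every convex loss. Among homogeneous activations of positive degree, monotonicity is also necessary. For the common sigmoids and smooth rectifiers, we obtain the MSE comparison on normalized data.
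- In §5: *Optimality.* For monotone homogeneous activations, orthogonality is the best sign-symmetric coupling of directions in rotation-averaged MSE. For the angular kernel, it is best among all unbiased binary embeddings. For positively correlated Gaussian inputs, it also minimizes every moment of the Hamming distance.

Complete proofs are given in the Appendix.

### 1.1 Background and related work

Ji et al. (2012) showed that orthogonalization reduces the variance of the hyperplane hash of Charikar (2002) at acute angles. Choromanski et al. (2017) treat all angles. For radial kernels, see Yu et al. (2016), Choromanski et al. (2018) and Demni and Kadri (2023). Petrovic et al. (2026) express the variance of orthogonal Monte Carlo through spherical harmonics. The terms have both signs, and orthogonality can hurt for some integrands.

The closest earlier work is by Lin et al. (2020). They prove negative dependence of the variables $|\mathbf w_i^\top\mathbf z|$ for orthogonal rows $\mathbf w_i$ and one fixed vector $\mathbf z$, and deduce comparisons of variances and exponential moments. This is the case of a quadratic form of rank one. It reaches the exponential PNG kernel, whose features depend on the single projection $\mathbf w^\top(\mathbf x+\mathbf y)$. ReLU and sigmoid features depend on two projections and fall outside it. Martens (2021) gives concentration bounds for orthogonally initialized networks, rather than exact comparisons with iid features.

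Optimal couplings are studied by Rowland et al. (2018) and Reid et al. (2023, 2024), mainly for trigonometric and exponential features. Bilyk and Lacey (2017) write the error of a hyperplane embedding, averaged over all pairs of inputs, as a pairwise energy. Our optimality theorem holds separately at each angle and does not assume that the embedding uses hyperplanes.

## 2 The family of estimators

Throughout, $n\ge2$ and $\mathbf u_1,\dots,\mathbf u_n$ is a uniformly random orthonormal basis of $\mathbb R^n$.

**Matrices.** The matrix $\mathbf G\in\mathbb R^{m\times n}$ has iid $\mathcal N(0,1)$ entries. For $m\le n$, the matrix $\mathbf G_{\rm ort}$ has rows $r_i\mathbf u_i$, where the lengths $r_i\sim\chi_n$ are independent of each other and of the basis. For $m>n$ we stack independent blocks.

**Kernels.** An activation $f$ and a matrix $\mathbf W$ with rows $\mathbf w_i$ define a PNG kernel and an estimator:
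$$
K^f(\mathbf x,\mathbf y)=\mathbb E_{\mathbf g\sim\mathcal N(0,I)}\big[f(\mathbf g^\top\mathbf x)f(\mathbf g^\top\mathbf y)\big],\qquad
\widehat K^{\mathbf W}_m(\mathbf x,\mathbf y)=\frac1m\sum_{i=1}^m f(\mathbf w_i^\top\mathbf x)f(\mathbf w_i^\top\mathbf y).
$$
We write $\widehat K_m^{\rm base}$ for $\mathbf W=\mathbf G$ and $\widehat K_m^{\rm ort}$ for $\mathbf W=\mathbf G_{\rm ort}$. Both are unbiased.

**Definition 2.1.** We consider three classes of activations.

- *Monotone homogeneous:* $f(t)=a\,t_+^p-b\,t_-^p$ with $a,b,p\ge0$. Here $t_\pm=\max(\pm t,0)$ and $t_\pm^0=\mathbf 1\{\pm t>0\}$. Examples are the sign, the step, ReLU, leaky ReLU, and the activations of all the arc-cosine kernels of Cho and Saul (2009).
- *Sigmoidal:* $f$ is a constant plus an odd nondecreasing function that is log-concave on $(0,\infty)$. Examples are tanh, erf (Williams, 1998), the logistic function and clipping.
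- *Rectifying:* $f$ is nonnegative, nondecreasing, convex and log-concave. Examples are softplus, $(t-b)_+$ and $1+\mathrm{ELU}$.

**Convex order.** For integrable random variables, $X\le_{\rm cx}Y$ means that $\mathbb E\ell(X)\le\mathbb E\ell(Y)$ for every convex $\ell$. Equivalently, the means agree and $\mathbb E(X-t)_+\le\mathbb E(Y-t)_+$ for all $t$. The order is preserved by adding an independent variable to both sides.

## 3 Negative dependence of orthogonal directions

A function of several variables is called nondecreasing if it is nondecreasing in each variable. All functions are assumed measurable.

**Theorem 3.1 (Key result).** *Let $\mathbf M$ be any real symmetric $n\times n$ matrix, and put $d_i=\mathbf u_i^\top\mathbf M\mathbf u_i$. For all bounded nondecreasing $\phi:\mathbb R\to\mathbb R$ and $\psi:\mathbb R^{n-1}\to\mathbb R$,*
$$
\mathrm{Cov}\big(\phi(d_1),\,\psi(d_2,\dots,d_n)\big)\le0 .
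$$

*Proof (Sketch).* Restrict the quadratic form to $\mathbf u_1^\perp$. The eigenvalues of the restriction interlace those of $\mathbf M$, and their joint density satisfies the FKG condition. Raising them lowers $d_1$, because the trace is fixed. It also raises the conditional expectation of $\psi$. The FKG inequality then gives the sign of the covariance; see §7.1. ∎

**Corollary 3.2.** *Let $m\le n$. Let $\xi_1,\dots,\xi_m$ be independent of each other and of $(d_1,\dots,d_n)$. Let $X_i=\phi_i(d_i,\xi_i)$ be integrable, with each $\phi_i$ nondecreasing in its first argument. If $X_1^*,\dots,X_m^*$ are independent with the same marginals, then*
$$
X_1+\dots+X_m\ \le_{\rm cx}\ X_1^*+\dots+X_m^* .
$$

Features of a non-homogeneous activation are generally not functions of one quadratic form. For these we use a second inequality.

**Theorem 3.3.** *Let $n\ge5$, let $\mathbf e,\mathbf e'$ be orthonormal, and put $s(\mathbf u)=\big((\mathbf e^\top\mathbf u)^2,(\mathbf e'^\top\mathbf u)^2\big)$. Let $P,Q:[0,1]^2\to\mathbb R$ be nondecreasing in the first variable and nonincreasing in the second. Then*
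$$
\mathrm{Cov}\big(P(s(\mathbf u_1)),\,Q(s(\mathbf u_2))\big)\le0 .
$$

## 4 Kernel methods with orthogonal features

The product $(\mathbf u^\top\mathbf x)(\mathbf u^\top\mathbf y)$ is a quadratic form in $\mathbf u$. For a monotone homogeneous activation, each term of the estimator is a nondecreasing function of this form, given an independent length and sign. This leads to our main kernel result.

**Theorem 4.1.** *Let $f$ be monotone homogeneous. For all $n\ge2$, $m\ge1$ and $\mathbf x,\mathbf y\in\mathbb R^n$,*
$$
\widehat K^{\rm ort}_m(\mathbf x,\mathbf y)\ \le_{\rm cx}\ \widehat K^{\rm base}_m(\mathbf x,\mathbf y).
$$
*If $m\ge2$, $f\not\equiv0$, and $\mathbf x,\mathbf y$ are linearly independent, the orthogonal estimator has strictly smaller MSE.*

By Strassen's theorem (1965), the two estimators can be coupled so that $\mathbb E[\widehat K_m^{\rm base}\mid\widehat K_m^{\rm ort}]=\widehat K_m^{\rm ort}$. For each pair of inputs, the iid estimator is therefore the orthogonal estimator plus conditionally centered noise.

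Every bound for iid features that is proved through absolute moments of order at least one, or through exponential moments, now holds for orthogonal features with the same constants. Here is an example.

**Corollary 4.2.** *For ReLU features, unit vectors $\mathbf x,\mathbf y$ and $\varepsilon>0$,*
$$
\mathbb P\big[\,|\widehat K^{\rm ort}_m(\mathbf x,\mathbf y)-K^f(\mathbf x,\mathbf y)|\ge\varepsilon\,\big]\le2\exp\Big(-\frac{m\varepsilon^2}{3+4\varepsilon}\Big).
$$

Theorem 3.3 handles the other two classes.

**Theorem 4.3.** *Let $f$ be sigmoidal or rectifying. If $n\ge5$ and $\|\mathbf x\|=\|\mathbf y\|$, then for every $m$,*
$$
\mathrm{MSE}\big(\widehat K^{\rm ort}_m(\mathbf x,\mathbf y)\big)\le\mathrm{MSE}\big(\widehat K^{\rm base}_m(\mathbf x,\mathbf y)\big).
$$

Summing over pairs, Theorems 4.1 and 4.3 also compare the expected squared Frobenius errors of Gram matrices. Some condition on the shape of $f$ is needed in both.

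**Proposition 4.4.**

1. *If $f$ is positively homogeneous of degree $p>0$ and is not monotone, the convex order comparison fails for $n=m=2$ and orthonormal $\mathbf x,\mathbf y$.*
2. *For every $n\ge2$ there is a nonnegative nondecreasing $f$ for which $\widehat K^{\rm ort}_m(\mathbf x,\mathbf x)$ has strictly larger MSE than $\widehat K^{\rm base}_m(\mathbf x,\mathbf x)$, for all $m\ge2$ and all unit $\mathbf x$.*

## 5 Understanding the optimality of orthogonality

We now take $m\le n$ and compare orthogonality with other designs. A design could be tailored to one pair of inputs, so we average over rotations:
$$
\overline{\mathrm{MSE}}(\widehat K;\mathbf x,\mathbf y)=\mathbb E_{\mathbf O}\,\mathrm{MSE}\big(\widehat K(\mathbf O\mathbf x,\mathbf O\mathbf y)\big),\qquad \mathbf O\text{ uniform on }O(n).
$$
For a rotation-invariant design, such as $\mathbf G_{\rm ort}$, this is the ordinary MSE. The lower bounds below therefore also give minimax optimality over pairs with given lengths and angle.

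**Theorem 5.1.** *Let $f$ be monotone homogeneous. Let $\mathbf W$ be any random $m\times n$ matrix with marginally $\mathcal N(0,I)$ rows, whose law is unchanged by negating any row. Let $\mathbf W^\circ$ have rows $\|\mathbf w_i\|\mathbf u_i$, with the basis independent of $\mathbf W$. Then for all $\mathbf x,\mathbf y$,*
$$
\mathrm{MSE}\big(\widehat K_m^{\mathbf W^\circ}(\mathbf x,\mathbf y)\big)\le\overline{\mathrm{MSE}}\big(\widehat K_m^{\mathbf W};\mathbf x,\mathbf y\big).
$$
*If $f$ is odd, the symmetry assumption is unnecessary.*

If the row lengths are independent, $\mathbf W^\circ$ has the law of $\mathbf G_{\rm ort}$.

### 5.1 Arbitrary binary embeddings

The angular kernel is $K^{\rm ang}(\mathbf x,\mathbf y)=1-2\theta/\pi$, where $\theta$ is the angle between the inputs. It is the PNG kernel of $f=\mathrm{sign}$.

An *unbiased embedding* is a pair of jointly measurable random maps $\mathbf h,\mathbf h':S^{n-1}\to[-1,1]^m$ such that $\widehat K(\mathbf x,\mathbf y)=\frac1m\mathbf h(\mathbf x)^\top\mathbf h'(\mathbf y)$ has mean $K^{\rm ang}(\mathbf x,\mathbf y)$ for all unit $\mathbf x,\mathbf y$. The two maps may differ, and their coordinates may be dependent in any way.

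**Theorem 5.2.** *For every unbiased embedding there are random unit vectors $\mathbf v_i$ such that, almost surely, $h_i=h_i'=\mathrm{sign}(\mathbf v_i^\top\,\cdot\,)$ almost everywhere. For unit $\mathbf x,\mathbf y$ at angle $\theta\in(0,\pi)$,*
$$
\overline{\mathrm{MSE}}(\widehat K;\mathbf x,\mathbf y)=\mathrm{MSE}\big(\widehat K^{\rm ort}_m(\mathbf x,\mathbf y)\big)+\frac4{\pi m^2}\sum_{i\ne j}\mathbb E\Big(\arcsin|\mathbf v_i^\top\mathbf v_j|-\big|\Theta-\tfrac\pi2\big|\Big)_+ . \tag{1}
$$
*Here $\Theta$ is the angle between the projections of $\mathbf x,\mathbf y$ onto an independent, uniformly random plane. Hence $\mathbf G_{\rm ort}$ is optimal at every angle. For $n\ge3$, the optimum is attained if and only if the $\mathbf v_i$ are almost surely orthonormal.*

For Gaussian inputs, optimality extends beyond the second moment. This rests on the following inequality, which is in the spirit of Šidák (1967).

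**Theorem 5.3.** *Let $\mathbf X,\mathbf Y$ be jointly Gaussian $\mathcal N(0,I)$ vectors with cross-covariance $(\cos\theta)I$, where $0<\theta\le\pi/2$. For any unit vectors $\mathbf v_1,\dots,\mathbf v_k$,*
$$
\mathbb P\big[(\mathbf v_i^\top\mathbf X)(\mathbf v_i^\top\mathbf Y)<0\text{ for all }i\le k\big]\ge(\theta/\pi)^k . \tag{2}
$$
*Let $N$ be the Hamming distance between the codes of $\mathbf X/\|\mathbf X\|$ and $\mathbf Y/\|\mathbf Y\|$. All unbiased embeddings have $\mathbb EN=m\theta/\pi$. Among them, orthogonal hyperplanes minimize $\mathbb EN^k$ for every integer $k\ge2$, and $\mathbb Ee^{\lambda N}$ for every $\lambda>0$.*

### 5.2 SD-product matrices

An SD-product matrix is $\mathbf S\mathbf D_k\cdots\mathbf S\mathbf D_1$, where $\mathbf S$ is orthogonal with entries $\pm n^{-1/2}$ and the $\mathbf D_i$ are independent diagonal matrices of random signs. Choromanski et al. (2017, §4) asked whether the resulting angular estimator always has smaller MSE than the iid one. It does on average, but not for every pair.

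**Proposition 5.4.** *Let $k\ge1$ and $2\le m\le n$, and select $m$ distinct rows of an SD-product matrix. At every angle in $(0,\pi)$, the resulting angular estimator has the same $\overline{\mathrm{MSE}}$ as $\widehat K_m^{\rm ort}$. Nevertheless, there are inputs at which its MSE exceeds that of $\widehat K_m^{\rm base}$.*

## 6 Conclusion

Negative dependence explains the benefit of orthogonality for the arc-cosine kernels under every convex loss. It also gives the MSE comparison for the common smooth monotone activations. For the angular kernel with $m\le n$, no unbiased binary embedding has smaller worst-case MSE at any angle.

Two questions remain open here. The first is whether Theorem 4.3 extends to unequal norms or to other losses. The second is whether Theorem 5.2 extends to every convex loss. Theorem 5.3 goes only part of the way, since it concerns Gaussian inputs with nonnegative correlation and a subclass of losses.

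## References

- G. W. Anderson. A short proof of Selberg's generalized beta formula. *Forum Math.*, 1991.
- D. Bakry and M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.*, 1996.
- D. Bilyk and M. Lacey. One-bit sensing, discrepancy and Stolarsky's principle. *Sb. Math.*, 2017.
- C. Borell. Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrsch. Verw. Gebiete*, 1985.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford, 2013.
- M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.
- Y. Cho and L. Saul. Kernel methods for deep learning. *NIPS*, 2009.
- K. Choromanski, M. Rowland and A. Weller. The unreasonable effectiveness of structured random orthogonal embeddings. *NIPS*, 2017.
- K. Choromanski et al. The geometry of random features. *AISTATS*, 2018.
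- C. K. Chow. On the characterization of threshold functions. *Symp. Switching Circuit Theory and Logical Design*, 1961.
- N. Demni and H. Kadri. Orthogonal random features: explicit forms and sharp inequalities. arXiv:2310.07370, 2023.
- R. Dykstra and J. Hewett. Positive dependence of the roots of a Wishart matrix. *Ann. Statist.*, 1978.
- M. Eaton. *Group Invariance Applications in Statistics*. IMS, 1989.
- S. Gopi, Y. T. Lee and D. Liu. Private convex optimization via exponential mechanism. *COLT*, 2022.
- I. Herbst and L. Pitt. Diffusion equation techniques in stochastic monotonicity and positive correlations. *Probab. Theory Related Fields*, 1991.
- J. Ji, J. Li, S. Yan, B. Zhang and Q. Tian. Super-bit locality-sensitive hashing. *NIPS*, 2012.
- S. Karlin and Y. Rinott. Classes of orderings of measures and related correlation inequalities I. *J. Multivariate Anal.*, 1980.
- H. Lin, H. Chen, T. Zhang, C. Laroche and K. Choromanski. Demystifying orthogonal Monte Carlo and beyond. *NeurIPS*, 2020.
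- J. Martens. On the validity of kernel approximations for orthogonally-initialized neural networks. arXiv:2104.05878, 2021.
- V. Petrovic, R. Bardenet and A. Desolneux. Repulsive Monte Carlo on the sphere for the sliced Wasserstein distance. *TMLR*, 2026.
- I. Reid, K. Choromanski, V. Likhosherstov and A. Weller. Simplex random features. *ICML*, 2023.
- I. Reid, S. Markou, K. Choromanski, R. Turner and A. Weller. Variance-reducing couplings for random features. arXiv:2405.16541, 2024.
- M. Rowland et al. Geometrically coupled Monte Carlo sampling. *NeurIPS*, 2018.
- Q.-M. Shao. A comparison theorem on moment inequalities between negatively associated and independent random variables. *J. Theoret. Probab.*, 2000.
- Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *JASA*, 1967.
- V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 1965.
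- C. K. I. Williams. Computation with infinite neural networks. *Neural Comput.*, 1998.
- F. Yu, A. T. Suresh, K. Choromanski, D. Holtmann-Rice and S. Kumar. Orthogonal random features. *NIPS*, 2016.

# APPENDIX

The three correlation inequalities are proved in §7.1, §7.3 and §9.3.

## 7 Proofs of results in §3

### 7.1 Proof of Theorem 3.1

We use the continuous FKG inequality (Karlin and Rinott, 1980). Suppose a probability density $\varrho$ on a product of open intervals is smooth and positive, and $\partial_j\partial_k\log\varrho\ge0$ for $j\ne k$. Then any two bounded nondecreasing functions have nonnegative covariance under $\varrho$. Positive dependence of this kind for eigenvalue densities goes back to Dykstra and Hewett (1978). The density (3) below is the classical Dixon–Anderson density (Anderson, 1991), which we derive for completeness.

Let $\lambda_1<\dots<\lambda_r$ be the distinct eigenvalues of $\mathbf M$, with multiplicities $n_1,\dots,n_r$. If $r=1$, all the $d_i$ are constant, so assume $r\ge2$. Let $w_i$ be the squared length of the projection of $\mathbf u_1$ onto the $i$th eigenspace. Then $w$ has the Dirichlet density, proportional to $\prod_iw_i^{n_i/2-1}$ on the simplex.

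Let $\mathbf M'$ be the compression of $\mathbf M$ to $\mathbf u_1^\perp$. By Cramer's rule,
$$
\det(z-\mathbf M')=\det(z-\mathbf M)\;\mathbf u_1^\top(z-\mathbf M)^{-1}\mathbf u_1=q(z)\prod_i(z-\lambda_i)^{n_i-1},
$$
where $q(z)=\sum_iw_i\prod_{k\ne i}(z-\lambda_k)$.

By Lagrange interpolation, $w\mapsto q$ is an affine bijection from $\{\sum_i w_i=1\}$ onto the monic polynomials of degree $r-1$. Its inverse is
$$
w_i=\frac{q(\lambda_i)}{\prod_{k\ne i}(\lambda_i-\lambda_k)}.
$$
All the $w_i$ are positive exactly when $q$ has one root $\mu_j$ in each interval $(\lambda_j,\lambda_{j+1})$. The Jacobian from roots to coefficients is the Vandermonde determinant. Hence $\mu=(\mu_1,\dots,\mu_{r-1})$ has density
$$
\varrho(\mu)\ \propto\ \prod_{j<k}(\mu_k-\mu_j)\prod_{i,j}|\mu_j-\lambda_i|^{n_i/2-1}
\qquad\text{on }\prod_j(\lambda_j,\lambda_{j+1}). \tag{3}
$$
For $j\ne k$ we have $\partial_j\partial_k\log\varrho=(\mu_k-\mu_j)^{-2}>0$, so FKG applies.

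Taking traces gives
$$
d_1=\operatorname{tr}\mathbf M-\operatorname{tr}\mathbf M'=\sum_i\lambda_i-\sum_j\mu_j .
$$
Thus $\phi(d_1)$ is a nonincreasing function of $\mu$.

List the eigenvalues $\nu_1,\dots,\nu_{n-1}$ of $\mathbf M'$ with the $\mu_j$ first. The remaining ones are constants. Given $\mathbf u_1$, the vectors $\mathbf u_2,\dots,\mathbf u_n$ form a uniformly random orthonormal basis of $\mathbf u_1^\perp$. So the conditional law of $(d_2,\dots,d_n)$ is that of
$$
\Big(\sum_jO_{jk}^2\,\nu_j\Big)_{k=1}^{n-1},\qquad \mathbf O\text{ uniform on }O(n-1).
$$
For each fixed $\mathbf O$, every entry is nondecreasing in $\mu$. Therefore $\mathbb E[\psi(d_2,\dots,d_n)\mid\mathbf u_1]=\Psi(\mu)$ for a bounded nondecreasing function $\Psi$. By FKG,
$$
\mathrm{Cov}\big(\phi(d_1),\psi(d_2,\dots,d_n)\big)=\mathrm{Cov}\big(\phi(d_1),\Psi(\mu)\big)\le0 .\qquad∎
$$

### 7.2 Proof of Corollary 3.2

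We use a standard replacement argument (compare Shao, 2000). Let $R=X_2+\dots+X_m$. Given $(d_1,\dots,d_n)$, the events $\{X_1>s\}$ and $\{R>s'\}$ are independent. Their conditional probabilities are nondecreasing functions of $d_1$ and of $(d_2,\dots,d_n)$ respectively. Theorem 3.1 gives
$$
\mathbb P[X_1>s,\ R>s']\le\mathbb P[X_1>s]\,\mathbb P[R>s'].
$$
Take $X_1^*$ independent of $R$. For every $t$,
$$
\mathbb E(X_1+R-t)_+=\int_{\mathbb R}\mathbb P[X_1>s,\ R>t-s]\,ds\le\mathbb E(X_1^*+R-t)_+ .
$$
The means agree, so $X_1+R\le_{\rm cx}X_1^*+R$. The $d_i$ are exchangeable, so induction on $m$ gives $R\le_{\rm cx}X_2^*+\dots+X_m^*$. Adding $X_1^*$ to both sides finishes the proof. ∎

### 7.3 Proof of Theorem 3.3

We solve a Poisson equation on the sphere and show that its solution inherits the monotonicity of $P$. Herbst and Pitt (1991) use related diffusion methods to prove positive correlations.

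**Reduction to polynomials.** A coordinatewise monotone function on $[0,1]^2$ is bounded and continuous almost everywhere. Its Bernstein polynomials have the same monotonicity, are uniformly bounded, and converge to it at every continuity point. The law of $s(\mathbf u_1)$ is absolutely continuous. By dominated convergence, we may assume that $P,Q$ are polynomials with $\partial_1P,\partial_1Q\ge0$ and $\partial_2P,\partial_2Q\le0$ on the square.

**The Poisson equation.** On $S^{N-1}$, let $s_1,s_2$ be the squared lengths of two disjoint coordinate blocks, of sizes $k_1$ and $k_2$. The spherical Laplacian acts on functions of $(s_1,s_2)$ as
$$
L_{k_1,k_2,N}=4\sum_{i,j=1}^2(s_i\delta_{ij}-s_is_j)\partial_i\partial_j+2\sum_{i=1}^2(k_i-Ns_i)\partial_i .
$$
Put $L=L_{1,1,n}$. Modulo terms of lower degree, $L$ multiplies a homogeneous polynomial of degree $k\ge1$ by $-4k(k-1)-2nk\neq0$. So there is a polynomial $h$ with $-Lh=P-c$ for some constant $c$. A Laplacian has mean zero, so $c=\mathbb EP(s(\mathbf u_1))$.

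Direct differentiation gives $\partial_1L=(L_{3,1,n+4}-2n)\partial_1$. Therefore
$$
2n\,\partial_1h=\partial_1P+L_{3,1,n+4}\,\partial_1h .
$$
Regard $\partial_1h$ as a smooth function on $S^{n+3}$, using blocks of sizes 3 and 1. At its minimum, both terms on the right are nonnegative. Hence $\partial_1h\ge0$ on the triangle $\{s_1,s_2\ge0,\ s_1+s_2\le1\}$. The same argument at a maximum, with $L_{1,3,n+4}$, gives $\partial_2h\le0$ there.

**Integration by parts.** For $j\ge2$, let $D_j$ be the derivative at $t=0$ along the rotation
$$
(\mathbf u_1,\mathbf u_j)\mapsto(\mathbf u_1\cos t+\mathbf u_j\sin t,\ -\mathbf u_1\sin t+\mathbf u_j\cos t).
$$
These rotations preserve the law of the basis. On functions of $\mathbf u_1$, the operator $\sum_{j\ge2}D_j^2$ is the spherical Laplacian. On functions of $\mathbf u_2$, we have $D_j=0$ for $j\ge3$. Integrating by parts gives
$$
\mathrm{Cov}\big(P(s(\mathbf u_1)),Q(s(\mathbf u_2))\big)=\mathbb E\big[D_2\,h(s(\mathbf u_1))\cdot D_2\,Q(s(\mathbf u_2))\big].
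$$
Put $a=(\mathbf e^\top\mathbf u_1)(\mathbf e^\top\mathbf u_2)$ and $b=(\mathbf e'^\top\mathbf u_1)(\mathbf e'^\top\mathbf u_2)$. Write $h_i=\partial_ih(s(\mathbf u_1))$ and $Q_i=\partial_iQ(s(\mathbf u_2))$. By the chain rule, the covariance equals
$$
-4\,\mathbb E\big[h_1Q_1a^2+h_2Q_2b^2+(h_1Q_2+h_2Q_1)\,ab\big]. \tag{4}
$$
The first two terms in the bracket are nonnegative. The coefficient of $ab$ is nonpositive and depends only on $s(\mathbf u_1)$ and $s(\mathbf u_2)$. It remains to show that
$$
\mathbb E[ab\mid s(\mathbf u_1),s(\mathbf u_2)]\le0. \tag{5}
$$

**The cross term.** Let $\mathbf z_i=(\mathbf e^\top\mathbf u_i,\mathbf e'^\top\mathbf u_i)$. The matrix $\mathbf Z$ with rows $\mathbf z_1,\mathbf z_2$ is a $2\times2$ corner of a uniformly random orthogonal matrix. Its density is proportional to $\det(I-\mathbf Z\mathbf Z^\top)^{(n-5)/2}$ on $\{\mathbf Z\mathbf Z^\top\prec I\}$ (Eaton, 1989, Chapter 7), and
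$$
\det(I-\mathbf Z\mathbf Z^\top)=(1-\|\mathbf z_1\|^2)(1-\|\mathbf z_2\|^2)-(a+b)^2 .
$$
Fix the absolute values of the four entries. Of the sixteen sign patterns, eight have $ab>0$ and eight have $ab<0$. The latter have the larger determinant. Since $n\ge5$, they have at least as large a density. This proves (5), so (4) is nonpositive. ∎

## 8 Proofs of results in §4

### 8.1 Proof of Theorem 4.1

We may assume $\mathbf x,\mathbf y\ne0$. Different blocks are independent, so we may also assume $m\le n$. Take $\mathbf M=\frac12(\mathbf x\mathbf y^\top+\mathbf y\mathbf x^\top)$, so that $d_i=(\mathbf u_i^\top\mathbf x)(\mathbf u_i^\top\mathbf y)$.

Let $\eta_i=\mathrm{sign}(\mathbf u_i^\top\mathbf x)$. Negating $\mathbf u_i$ preserves the law of the basis, fixes every $d_j$, and flips only $\eta_i$. Hence the $\eta_i$ are iid uniform signs, independent of $(d_1,\dots,d_n)$. With $c_{+1}=a^2$ and $c_{-1}=b^2$,
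$$
f(r_i\mathbf u_i^\top\mathbf x)\,f(r_i\mathbf u_i^\top\mathbf y)=r_i^{2p}\big(c_{\eta_i}(d_i)_+^p-ab\,(d_i)_-^p\big). \tag{6}
$$
This is nondecreasing in $d_i$. Corollary 3.2 with $\xi_i=(r_i,\eta_i)$ gives the convex order.

For strictness we use a lemma that also proves Theorem 5.1.

**Lemma 8.1.** *Let $F(\mathbf u)=\phi(\mathbf u^\top\mathbf M\mathbf u)$ with $\phi:\mathbb R\to\mathbb R$ nondecreasing. For unit vectors $\mathbf v,\mathbf v'$ whose lines meet at angle $\alpha\in[0,\pi/2]$, put $C(\alpha)=\mathbb E[F(\mathbf O\mathbf v)F(\mathbf O\mathbf v')]$. Then $C(\alpha)\ge C(\pi/2)$. If $F$ is not almost everywhere constant, then $C(\pi/2)<(\mathbb EF(\mathbf u_1))^2$.*

*Proof.* Let $\mathbf e(t)=\mathbf u_1\cos t+\mathbf u_2\sin t$. Since $F$ is even,
$$
C(\alpha)=\mathbb E\,\frac1\pi\int_{\mathbb R/\pi\mathbb Z}F(\mathbf e(t))\,F(\mathbf e(t+\alpha))\,dt . \tag{7}
$$
For fixed $\mathbf u_1,\mathbf u_2$, we have $\mathbf e(t)^\top\mathbf M\mathbf e(t)=c_0+c_1\cos2(t-t_0)$ with $c_1\ge0$. So the superlevel sets of $F(\mathbf e(\cdot))$ are arcs of $\mathbb R/\pi\mathbb Z$ centered at $t_0$.

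Two arcs of lengths $l,l'$ overlap in length at least $(l+l'-\pi)_+$, with equality when their centers are $\pi/2$ apart. Adding a constant to $F$ does not change $C(\alpha)-C(\pi/2)$, so we may take $F\ge0$. Writing each factor in (7) as an integral of indicators of superlevel sets gives the first claim.

If $\alpha$ is the angle between two independent uniform lines, then $\mathbb EC(\alpha)=(\mathbb EF)^2$. For nonconstant $F$ it follows that
$$
C(0)=\mathbb EF^2>(\mathbb EF)^2\ge C(\pi/2).
$$
The function $C$ is continuous, by continuity of translations in $L^2$, and $\alpha$ has full support. Hence $\mathbb EC(\alpha)>C(\pi/2)$. ∎

Averaging (6) over the sign gives $r_i^{2p}F(\mathbf u_i)$, where $F$ corresponds to
$$
\phi(d)=\tfrac12(a^2+b^2)\,d_+^p-ab\,d_-^p . \tag{8}
$$
If $f\not\equiv0$ and $\mathbf x,\mathbf y$ are linearly independent, then $F$ is positive on one nonempty open set and nonpositive on another. The covariance of two terms in one block is then $(\mathbb Er_1^{2p})^2\big(C(\pi/2)-(\mathbb EF)^2\big)<0$. The two estimators have the same marginal variances, so the MSE is strictly smaller. ∎

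### 8.2 Proof of Corollary 4.2

One term $X$ of the estimator satisfies $0\le X\le\big(\mathbf g^\top(\mathbf x+\mathbf y)/2\big)_+^2$, and $\|(\mathbf x+\mathbf y)/2\|\le1$. For $k\ge2$ this gives
$$
\mathbb EX^k\le\tfrac12(2k-1)!!\le\tfrac{k!}2\cdot\tfrac32\cdot2^{k-2}.
$$
Bernstein's bound on the moment generating function (Boucheron et al., 2013, Theorem 2.10) therefore applies to iid sums of $X$ and of $-X$, with variance parameter $3m/2$ and scale parameter $2$. Theorem 4.1 transfers this bound to the orthogonal sum. Chernoff's method then gives the stated tails. ∎

### 8.3 Proof of Theorem 4.3

Both classes grow at most exponentially, so all expectations below are finite. Define
$$
\Psi(A,B)=\tfrac12\big[f(A+B)f(A-B)+f(-A+B)f(-A-B)\big].
$$
This is even in each variable. We claim that for $A,B\ge0$ it is nondecreasing in $A$ and nonincreasing in $B$.

*Sigmoidal case.* Adding a constant $c$ to an odd function changes $\Psi$ by $c^2$. So take $f$ odd, which gives $\Psi(A,B)=f(A+B)f(A-B)$. On $\{A\ge B\}$ both factors are nonnegative and nondecreasing in $A$, and log-concavity makes their product nonincreasing in $B$. The identity $\Psi(B,A)=-\Psi(A,B)$ gives the claim on $\{A\le B\}$. The two regions join along the diagonal, where $\Psi=0$.

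*Rectifying case.* Each of the two products is even and log-concave in $B$, and hence nonincreasing for $B\ge0$. A product of nonnegative nondecreasing convex functions is convex. So $\Psi$ is even and convex in $A$, and hence nondecreasing for $A\ge0$.

Since $\|\mathbf x\|=\|\mathbf y\|$, we can write $\mathbf x=\alpha\mathbf e+\beta\mathbf e'$ and $\mathbf y=\alpha\mathbf e-\beta\mathbf e'$, with $\mathbf e,\mathbf e'$ orthonormal and $\alpha,\beta\ge0$. Multiplying the rows of $\mathbf G_{\rm ort}$ by independent uniform signs does not change its law. Given the basis, the terms of the estimator in one block are then independent, with conditional means $P(s(\mathbf u_i))$, where
$$
P(s_1,s_2)=\mathbb E_{r\sim\chi_n}\,\Psi\big(r\alpha\sqrt{s_1},\ r\beta\sqrt{s_2}\big).
$$
By the claim, Theorem 3.3 applies with $Q=P$. So distinct terms have nonpositive covariance, while the marginal variances equal those of the iid estimator. ∎

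### 8.4 Proof of Proposition 4.4

*Part 1.* Here $f(1)f(-1)>0$, so $f(s)f(t)$ lies between two positive multiples of $|st|^p$. For orthogonal rows in the plane, $|d_1|=|d_2|=\frac12|\sin2\omega|$ with $\omega$ uniform. Hence $\mathbb P[\widehat K_2^{\rm ort}\le\varepsilon^p]\ge c\varepsilon$ for small $\varepsilon$ and some $c>0$.

For independent standard normals $Z,Z'$ we have $\mathbb P[|ZZ'|\le\varepsilon]=O(\varepsilon\log(1/\varepsilon))$. The two iid terms are nonnegative and independent, so $\mathbb P[\widehat K_2^{\rm base}\le2\varepsilon^p]=O(\varepsilon^2\log^2(1/\varepsilon))$. For small $\varepsilon$, the convex loss $\ell(t)=(2\varepsilon^p-t)_+$ therefore has larger expectation under orthogonal features.

*Part 2.* Let
$$
h(t)=t^4-\frac{6(n+2)}{n+4}\,t^2,\qquad f(t)=\Big(2\int_{-\infty}^t(h'(s))_+\,ds\Big)^{1/2}.
$$
Then $f$ is finite, nonnegative and nondecreasing. Since $h'$ is odd, the even part of $f^2$ is $h$ plus a constant. Average $f^2(\pm rt)$ over the sign and over $r\sim\chi_n$. The result is a constant plus $n(n+2)Y(t)$, where
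$$
Y(t)=t^4-\frac{6t^2}{n+4}+\frac3{(n+2)(n+4)}
$$
is the zonal spherical harmonic of degree four. By the Funk–Hecke formula, $Y(\mathbf u_1^\top\mathbf x)$ and $Y(\mathbf u_2^\top\mathbf x)$ have correlation $Y(0)/Y(1)=3/(n^2-1)$. So distinct terms in a block have strictly positive covariance. ∎

## 9 Proofs of results in §5

### 9.1 Proof of Theorem 5.1

Multiply the rows of $\mathbf W$ by independent uniform signs. This leaves the law of the estimator unchanged, either by the symmetry assumption or because $f$ is odd. Rotating the inputs is equivalent to rotating the rows.

Condition on $\mathbf W$ and average over the signs and the rotation. The first and second moments of each term depend only on $\|\mathbf w_i\|$, so they agree with those for $\mathbf W^\circ$. By (6), the mixed moment of terms $i\ne j$ is
$$
\|\mathbf w_i\|^{2p}\,\|\mathbf w_j\|^{2p}\,C(\alpha_{ij}),
$$
where $C$ is built from (8) and $\alpha_{ij}$ is the angle between the lines of the two rows. For $\mathbf W^\circ$ the same formula holds with $\alpha_{ij}=\pi/2$. Lemma 8.1 completes the proof. ∎

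### 9.2 Proof of Theorem 5.2

**Unbiasedness forces hyperplanes.** This step uses the idea behind Chow's (1961) characterization of threshold functions. Let $\sigma$ be the uniform probability measure on the sphere, and define
$$
c_n=\int|x_1|\,d\sigma,\qquad \mathbf a_i=\int h_i(\mathbf x)\,\mathbf x\,d\sigma,\qquad \mathbf a_i'=\int h_i'(\mathbf x)\,\mathbf x\,d\sigma .
$$
For a unit vector $\mathbf v$ we have $\mathbf v^\top\mathbf a_i\le c_n$, with equality exactly when $h_i=\mathrm{sign}(\mathbf v^\top\,\cdot\,)$ almost everywhere. The same holds for $\mathbf a_i'$. In particular, $\mathbf a_i^\top\mathbf a_i'\le c_n^2$.

Integrating the unbiasedness condition against $\mathbf x^\top\mathbf y$ gives
$$
\frac1m\sum_i\mathbb E\,\mathbf a_i^\top\mathbf a_i'=\iint K^{\rm ang}(\mathbf x,\mathbf y)\,\mathbf x^\top\mathbf y\,d\sigma\,d\sigma=c_n^2 .
$$
The value $c_n^2$ follows by applying the first equality to a single uniformly random hyperplane. So almost surely $\mathbf a_i=\mathbf a_i'=c_n\mathbf v_i$ for unit vectors $\mathbf v_i$, which proves the first assertion. Both $\mathbf O\mathbf x$ and $\mathbf O\mathbf y$ are uniform, so the exceptional null sets do not affect $\overline{\mathrm{MSE}}$.

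**The identity (1).** Condition on the $\mathbf v_i$. Let $\mathcal A_i$ be the event that the $i$th hyperplane separates $\mathbf O\mathbf x$ from $\mathbf O\mathbf y$. Then $\mathbb P[\mathcal A_i]=\theta/\pi$, and the conditional averaged MSE is
$$
\frac4{m^2}\Big(\frac{m\theta}\pi+\sum_{i\ne j}\mathbb P[\mathcal A_i\cap\mathcal A_j]\Big)-\frac{4\theta^2}{\pi^2}.
$$
In the representation (7), the separating directions form an arc of length $\Theta$ in $\mathbb R/\pi\mathbb Z$. With $\alpha=\arccos|\mathbf v_i^\top\mathbf v_j|$, the overlap of this arc with its shift by $\alpha$ gives
$$
\mathbb P[\mathcal A_i\cap\mathcal A_j]=\frac1\pi\,\mathbb E\big[(\Theta-\alpha)_++(\Theta+\alpha-\pi)_+\big].
$$
Put $z=\Theta-\pi/2$ and $\delta=\pi/2-\alpha$, and subtract the value at $\delta=0$. The identity $(z+\delta)_++(z-\delta)_+-2z_+=(\delta-|z|)_+$ yields (1).

**Uniqueness.** Let $n\ge3$, $c=\sqrt{|\cos\theta|}$ and $s=\sqrt{1-c^2}>0$. In suitable coordinates, $\mathbf x=(s,0,c,0,\dots)$ and $\mathbf y=(0,s,\pm c,0,\dots)$. Their projections onto the first two coordinates are nonzero and orthogonal. By continuity, $\mathbb P[|\Theta-\pi/2|<\delta]>0$ for every $\delta>0$. So the sum in (1) vanishes exactly when $\mathbf v_i^\top\mathbf v_j=0$ almost surely for all $i\ne j$. ∎

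### 9.3 Proof of Theorem 5.3

Write $\Phi$ and $\varphi$ for the standard normal distribution function and density. We use the following form of the isoperimetric inequality of Bakry and Ledoux (1996).

**Fact.** Suppose $\mathbf V$ has a log-concave density with respect to standard Gaussian measure, and $H$ is $\kappa$-Lipschitz. Then $H(\mathbf V)$ has the law of $T(Z)$, where $Z\sim\mathcal N(0,1)$ and $T$ is nondecreasing and $\kappa$-Lipschitz.

After enlarging the probability space, we may assume $H(\mathbf V)=T(Z)$. The next lemma shows that a bound of Borell (1985) survives conditioning on a convex set.

**Lemma 9.1.** *Let $0<\theta\le\pi/2$ and $\rho=\cos\theta$. Take jointly Gaussian $\mathcal N(0,I)$ vectors $\mathbf X,\mathbf Y$ with cross-covariance $-\rho I$, and condition both to lie in a nonempty open convex set $\mathcal C$. For every measurable $S$, the conditional probability that exactly one of them lies in $S$ is at most $1-\theta/\pi$.*

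*Proof.* All probabilities involving $\mathbf X,\mathbf Y$ refer to the conditioned law. We may assume that $\mathcal C\cap S$ and $\mathcal C\setminus S$ both have positive measure. Put $\tau=\sin\theta$ and $\kappa=\rho/\tau$.

*Step 1: a Lipschitz bound* (compare Gopi et al., 2022). Given $\mathbf X=\mathbf x$, the vector $\mathbf Y$ has law
$$
\nu_{\mathbf x}(d\mathbf y)\ \propto\ \mathbf 1_{\mathcal C}(\mathbf y)\exp\big(-\|\mathbf y+\rho\mathbf x\|^2/2\tau^2\big)\,d\mathbf y .
$$
The function $F(\mathbf x)=\nu_{\mathbf x}(S)$ is defined and smooth on all of $\mathbb R^n$, with values in $(0,1)$. For a unit vector $\mathbf w$,
$$
\partial_{\mathbf w}F(\mathbf x)=-\kappa\,\mathrm{Cov}_{\nu_{\mathbf x}}\big(\mathbf 1_S(\mathbf Y),\ \mathbf w^\top\mathbf Y/\tau\big).
$$
Under $\nu_{\mathbf x}$, the Fact gives $\mathbf w^\top\mathbf Y/\tau=T(Z)$ with $T$ nondecreasing and 1-Lipschitz. Let $c=-\Phi^{-1}(F(\mathbf x))$. Then
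$$
\mathrm{Cov}\big(\mathbf 1_S(\mathbf Y),T(Z)\big)\le\mathrm{Cov}\big(\mathbf 1\{Z>c\},T(Z)\big)\le\mathrm{Cov}\big(\mathbf 1\{Z>c\},Z\big)=\varphi(c).
$$
The first inequality is rearrangement. The second holds because $z-T(z)$ is nondecreasing. Applying this to $\pm\mathbf w$ shows that $\Phi^{-1}\circ F$ is $\kappa$-Lipschitz.

*Step 2: reduction to two dimensions.* By Prékopa's theorem, $\mathbf X$ has a log-concave density with respect to standard Gaussian measure. The Fact now gives a new representation $F(\mathbf X)=\Phi(T(Z))$, with $T$ nondecreasing and $\kappa$-Lipschitz.

Choose $\alpha$ with $\Phi(\alpha)=\mathbb P[\mathbf X\in S]$. By exchangeability,
$$
\delta:=\mathbb P[\mathbf X\notin S,\ \mathbf Y\in S]=\mathbb P[\mathbf X\in S,\ \mathbf Y\notin S].
$$
Let $l(z)=T(\alpha)+\kappa(z-\alpha)$. Then $T\le l$ to the right of $\alpha$, and $T\ge l$ to the left. Applying rearrangement to each expression for $\delta$ gives
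$$
\delta\le\mathbb E\big[\mathbf 1\{Z>\alpha\}\,\Phi(l(Z))\big],\qquad
\delta\le\mathbb E\big[\mathbf 1\{Z<\alpha\}\,\Phi(-l(Z))\big].
$$
Let $Z_0$ be an independent standard normal, $Z'=\tau Z_0-\rho Z$ and $\beta=\tau\,l(0)$. Then $Z,Z'$ are standard normals with correlation $-\rho$, and the two bounds read
$$
\delta\le\mathbb P[Z>\alpha,\ Z'<\beta],\qquad \delta\le\mathbb P[Z<\alpha,\ Z'>\beta]. \tag{9}
$$

*Step 3: comparison with a quadrant.* We must show that $\delta\le\mathbb P[Z>0,Z'<0]=(\pi-\theta)/2\pi$. If $\alpha\ge0\ge\beta$, the first bound in (9) suffices. If $\alpha\le0\le\beta$, the second does.

Otherwise $\alpha\beta>0$, and we add the two bounds. Let $\varphi_r$ be the standard bivariate normal density with correlation $r$. It is the derivative in $r$ of the corresponding distribution function, and it is largest at the origin. Hence
$$
2\delta\le\Phi(-\alpha)\Phi(\beta)+\Phi(\alpha)\Phi(-\beta)+2\int_{-\rho}^0\varphi_r(\alpha,\beta)\,dr
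\le\frac12+\frac{\arcsin\rho}\pi=1-\frac\theta\pi .\qquad∎
$$

*Proof of Theorem 5.3.* Replace $\mathbf Y$ by $-\mathbf Y$. The event in (2) becomes the event that the two vectors lie in the same open cell of the arrangement of $k$ hyperplanes.

Every cell $\mathcal C$ of the first $k-1$ hyperplanes is convex. Given that both vectors lie in $\mathcal C$, Lemma 9.1 shows that they lie on the same side of the $k$th hyperplane with probability at least $\theta/\pi$. Summing over cells and inducting on $k$ proves (2).

By Theorem 5.2, every unbiased embedding is given by hyperplanes. Summing (2) over subsets of size $k$ gives
$$
\mathbb E\binom Nk\ge\binom mk(\theta/\pi)^k ,
$$
with equality for $k\le1$. For orthogonal hyperplanes, $N$ is binomial, so equality holds for every $k$. The functions $N^k$ and $e^{\lambda N}$ with $\lambda>0$ are nonnegative combinations of the $\binom Nj$. ∎

### 9.4 Proof of Proposition 5.4

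The selected rows are orthonormal. After a uniform rotation they have the law of $\mathbf u_1,\dots,\mathbf u_m$, which proves the first assertion.

An SD-product matrix takes finitely many values. So some fixed vector $\mathbf v$ is among the selected rows with probability $p_0>0$. Choose $\mathbf x,\mathbf y$ strictly on opposite sides of $\mathbf v^\perp$, at angle $\theta<\pi/m$. Whenever $\mathbf v$ is selected, the estimate is at most $1-2/m$. The MSE is therefore at least $p_0(2/m-2\theta/\pi)^2$, which stays bounded away from zero as $\theta\to0$. The iid estimator has MSE $4\theta(\pi-\theta)/(m\pi^2)$, which tends to zero. ∎
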